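\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbf{P}}

\begin{document}

\begin{center}
{\Large THREE LOOK-UPS IN TAME TABLES ARE NECESSARY\\ FOR UNIVERSAL BOUNDS ON THE BINOMIAL LAW}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quote}
{\bf Abstract:} The Zubkov--Serov bounds for the binomial distribution function use two logarithms and one value of the normal distribution function, and err by at most 1 in the argument. We prove that three evaluations are necessary. Consider fixed formulas composed of semialgebraic operations and look-ups in tables of functions of one variable that are definable in a common o-minimal structure. A formula with two look-ups errs by at least $cn$ in the argument, for every large $n$ and some $k,p$. If $k/n$ and $p$ stay away from 0 and 1, three look-ups reduce the error to $n^{-m}\PP\{X_{n,p}=k\}$ for any prescribed $m$ and large $n$. In this range no number of look-ups does better than some such power, even for fixed $p$, except at boundedly many $k$ for each $n$. Consequently no such formula, followed by rounding, gives the exact quantiles at all levels.
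\end{quote}

\bigskip

Let $X_{n,p}$ be the number of successes in $n$ Bernoulli trials with success probability $p=1-q$, and let $\Phi$, $\varphi$ be the standard normal distribution function and density. A normal approximation replaces $\PP\{X_{n,p}\le k\}$, which depends on three parameters, by some arithmetic and a few values of functions of one variable.

In the theorems of S.\,N.\,Bernstein \cite{B} and W.\,Feller \cite{F} the argument of $\Phi$ is algebraic in $n,k,p$, and $k$ is confined to a zone around $np$. D.\,Peizer and J.\,Pratt \cite{PP} used arguments containing logarithms. Put
$$
H(x,p)=x\ln\frac xp+(1-x)\ln\frac{1-x}{1-p},\qquad G(x,p)={\rm sgn}(x-p)\sqrt{2H(x,p)}.
$$
A.\,M.\,Zubkov and A.\,A.\,Serov \cite{ZS}, completing the work of D.\,Alfers and H.\,Dinges \cite{AD}, proved that for all $0<k<n$ and $0<p<1$
\begin{equation}
\PP\{X_{n,p}\le k-1\}\le\Phi\bigl(\sqrt n\,G(k/n,p)\bigr)\le\PP\{X_{n,p}\le k\}.\label{zs}
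\end{equation}
Uniform expansions of all orders are due to N.\,M.\,Temme \cite{T} (see also \cite{GST}). Tail bounds that are tight within a constant factor and need a bounded number of operations are given in \cite{ZLH}.

The negative results known to us concern exact identities. M.\,Petkov\v sek and H.\,Wilf \cite{PW} proved that $\sum_{j\le rn}\binom{sn}{j}$, with integers $0<r<s$, $s\ne2r$, is not a finite sum of hypergeometric terms. Theorems in the line of O.\,H\"older \cite{Ho} exclude algebraic differential equations for solutions of difference equations, see \cite{HS}. A.\,Ostrowski \cite{O} used a theorem of this kind to exclude superpositions of functions of one variable.

Here we prove lower bounds for approximations, at integer $n$ and $k$. They answer two questions about (\ref{zs}): whether a simpler formula can be as accurate, and how accurate a more complicated one can be.

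\medskip

Fix an o-minimal structure on the real field. This is a collection of functions such that every subset of $\R$ definable from them, by means of arithmetic, real constants, logical connectives and quantifiers, is a finite union of points and intervals. Definable functions will also be called \emph{tame}. By \cite{Sp} we may and do assume that $\exp$ and $\Phi$ are tame. By \cite{DS,Sp} a single structure contains $\exp$, $\ln$, $\arcsin$, $\Phi$, $\Phi^{-1}$, the function $\Gamma$ on $(0,\infty)$, all analytic functions restricted to segments, and the derivatives, primitives and inverses of its functions of one variable.

A \emph{formula with $r$ look-ups} is a function $\Psi$ of a real vector $x$ computed by a scheme
\begin{equation}
\begin{gathered}
w_j=R_j(x,y_1,\ldots,y_{j-1}),\quad y_j=g_j(w_j),\qquad j=1,\ldots,r,\\
\Psi(x)=R_{r+1}(x,y_1,\ldots,y_r).
\end{gathered}\label{scheme}
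\end{equation}
Here the $R_j$ are real-valued semialgebraic functions, so arithmetic, roots of polynomials and case distinctions are free. The \emph{tables} $g_j\colon\R\to\R^{d_j}$ are arbitrary tame maps and may have several columns. Partial functions are extended by zero.

Edgeworth sums and approximations of the Bernstein--Feller type have one look-up. The arcsine approximation has two, because $\arcsin\sqrt{k/n}-\arcsin\sqrt p$ is the arcsine of an algebraic function. The middle term of (\ref{zs}) has three.

\medskip

\textbf{Theorem 1.} \textit{Let $\Psi(n,k,p)$ be a formula with at most two look-ups and let $\Delta\subset(0,1)$ be an open interval. There is $\beta\ge1$ such that for every $\delta\in[0,1/\beta)$, some $c>0$ and every sufficiently large $n$, one of the inequalities
\begin{equation}
\PP\{X_{n,p}\le k-\tau\}\le\Psi(n,k,p)\le\PP\{X_{n,p}\le k+\tau\},\qquad\tau=cn^{1-\beta\delta},\label{shift}
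\end{equation}
fails for some $p\in\Delta$ and some integer $k$ with $k/n\in\Delta$, $0<np-k\le n^{1-\delta}$. The same holds if the second table is a tame double-entry table $g_2(w_1,w_2)$.}

\medskip

\textbf{Theorem 2.} \textit{For every integer $m\ge1$ and $\varepsilon\in(0,\frac12)$ there are formulas $\Psi^-,\Psi^+$, each with the three look-ups $\ln,\ln,\Phi$, such that
$$
\Psi^-\le\PP\{X_{n,p}\le k\}\le\Psi^+,\qquad\Psi^+-\Psi^-\le n^{-m}\,\PP\{X_{n,p}=k\}
$$
whenever $n$ is sufficiently large and $k/n,\,p\in[\varepsilon,1-\varepsilon]$.}

\medskip

\textbf{Theorem 3.} \textit{Fix $p\in(0,1)$ and $\varepsilon\in(0,\frac12)$, and let $\Psi(n,k)$ be a formula with any number of look-ups. There are $m$ and $K$ such that for every $n$ the inequality
$$
\bigl|\Psi(n,k)-\PP\{X_{n,p}\le k\}\bigr|\ge n^{-m}\,\PP\{X_{n,p}=k\}
$$
holds for all but at most $K$ integers $k\in[\varepsilon n,(1-\varepsilon)n]$.}

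\medskip

\textbf{Corollary.} \textit{Fix $p\in(0,1)$, an open interval $\Delta\subset(0,1)$ and a formula $M(n,u)$. There is $m$ such that for every sufficiently large $n$ the interval $\Delta$ contains a subinterval of length $n^{-m}$ on which $\lceil M(n,u)\rceil$ differs from the quantile $\min\{k\colon\PP\{X_{n,p}\le k\}\ge u\}$.}

\medskip

For $\delta=0$ Theorem 1 says that the removal of one look-up raises the error in the argument from 1, as in (\ref{zs}), to the order $n$, whatever tame tables are chosen. For $\delta>0$ it says that a formula with two look-ups loses bounded error already inside some zone $|k-np|\le n^{1-\delta}$. No narrower restriction holds for all such formulas. Indeed, given $\delta>0$, replace $G(x,p)$ in $\Phi(\sqrt n\,G((k+\frac12)/n,p))$ by its Taylor polynomial in $x-p$ of degree greater than $1/\delta$. The change in $G$ is $o(1/n)$ in that zone. So by (\ref{zs}) this formula with one look-up satisfies (\ref{shift}) there with $\tau=1$, for large $n$ and $p\in[\varepsilon,1-\varepsilon]$.

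Theorem 2 is a rearrangement of Temme's expansion, in which only the count of look-ups is new. It shows that Theorems 1 and 3 are sharp: the three tables of (\ref{zs}) reach every power of $n$, and further tables cannot pass all powers.

For fixed $p$ and $u$ and large $n$, the inequalities (\ref{zs}) show that the quantile is $\lceil M\rceil$ or $\lceil M\rceil-1$, where $M$ is the formula defined by $G(M/n,p)=\Phi^{-1}(u)/\sqrt n$. By the Corollary these two integers cannot be reduced to one.

\medskip

The proofs use the following standard facts \cite{D,DM}. Tame functions of one variable are piecewise monotone and piecewise $C^N$. Definable sets split into finitely many $C^N$ cells on which given tame functions are $C^N$, and the number of cells is bounded in a definable family. The boundary of a definable set has empty interior, and tame maps do not raise dimension.

A semialgebraic set or function has \emph{complexity at most $d$} if it is described by the signs of at most $d$ polynomials of degree at most $d$. Projections and connected components of such sets have bounded complexity. Such a function of one variable satisfies a nonzero polynomial equation of bounded degree \cite{BCR}. Cubes and squares below are open and parallel to the axes. The first lemma is a weak form of known entropy estimates, see \cite{YC}.

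\medskip

\textbf{Lemma 1.} \textit{For a definable family of sets $S_t\subset\R^d$ there is $c>0$ such that, for every $t$, every cube of side $L$ contains a cube of side $cL$ lying either in $S_t$ or in its complement.}

\medskip

\textsl{Proof.} We use induction on $d$, the case $d=0$ being trivial. Adding the position and size of the cube to the parameters, we may assume that it is $(0,1)^d$. It suffices to avoid the boundary $Z_t$ of $S_t$.

There is $K$ such that each vertical line meets $Z_t$ in at most $K$ points, except for the lines over a definable set $Z'_t\subset\R^{d-1}$ with empty interior. Cut $(0,1)$ into $K+1$ equal open intervals $I_j$, and let $B_{t,j}$ be the set of $x$ for which $\{x\}\times I_j$ misses $Z_t$. Applying the induction hypothesis $K+2$ times, we get a cube $\Pi$, with side bounded below, that lies inside or outside each of the sets $Z'_t$, $B_{t,j}$. It lies outside $Z_t'$, hence inside some $B_{t,j}$. So $\Pi\times I_j$ misses $Z_t$. The lemma is proved.

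\medskip

Repeated use of Lemma 1 handles finitely many families at once. In particular we may require that functions from given definable families be $C^N$ on the smaller cube.

The reason for Theorem 1 is that a formula with two look-ups is algebraic along algebraic curves which fill the parameter space, whereas $nH(k/n,p)$ is constant on no algebraic curve away from $k=np$. Put $D(v,\alpha,p)=vH(\alpha,p)$. An \emph{$\ell$-arc} in the space $(v,\alpha,p)$ is the graph, over a segment of length $\ell$ on one of the three axes, of a pair of 1-Lipschitz functions. The monodromy argument in the next proof is a simple instance of functional transcendence in the sense of J.\,Ax \cite{Ax}.

\medskip

\textbf{Lemma 2.} \textit{For all $d$ and $\varepsilon\in(0,\frac12)$ there are $\beta\ge1$ and $\ell_0>0$ such that for $\ell\le\ell_0$ the oscillation of $D$ is at least $\ell^\beta$ on every semialgebraic $\ell$-arc of complexity at most $d$ contained in the set}
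$$
\{1\le v\le2,\ \ \varepsilon\le\alpha,p\le1-\varepsilon,\ \ p-\alpha\ge\ell\}.
$$

\textsl{Proof.} First we show that $D$ is not constant on a nonconstant algebraic curve with $v>0$ and $0<\alpha<p<1$. Otherwise $v,\alpha,p$ extend to meromorphic functions on a compact connected Riemann surface, and on a piece of it
\begin{equation}
\alpha\ln U+(1-\alpha)\ln V=\frac{D_0}v,\qquad U=\frac\alpha p,\quad V=\frac{1-\alpha}{1-p},\label{mono}
\end{equation}
with a constant $D_0>0$. If $U$ and $V$ are both constant, then $U<1<V$ and $Up+Vq=1$ imply that $p$ is constant. Hence so are $\alpha$ and $v$, which is excluded.

So at some point the orders $i,j$ of $U,V$ are not both zero. Continuing (\ref{mono}) around this point we obtain $i\alpha+j(1-\alpha)\equiv0$. Thus $\alpha$ is a constant from $(0,1)$. Then $p$ is nonconstant and has a zero. At this zero $i\ne0$ and $j=0$, and the same argument gives $\alpha=0$, a contradiction.

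Let $\omega(\ell)$ be the infimum of the oscillations in question, truncated at 1. Suppose that $\omega(\ell)=0$. By the Arzel\`a--Ascoli theorem some sequence of arcs converges to an $\ell$-arc on which $D$ is constant. The coordinates of these arcs satisfy polynomial equations of bounded degree. After normalizing the coefficients we may pass to the limit in these equations too. So a piece of the limit arc is algebraic, which is impossible. Hence $\omega(\ell)>0$.

The arcs considered form one semialgebraic family, and $D$ is analytic near the compact box containing them. So $\omega$ is globally subanalytic. A positive globally subanalytic function is bounded below by a power of $\ell$ as $\ell\downarrow0$ (the \L ojasiewicz inequality, see \cite{DM}). The lemma is proved.

\medskip

\textsl{Proof of Theorem 1.} We may assume that there are exactly two look-ups. Choose $p_0$, $\theta_0\in(0,\frac13]$ and $\varepsilon$ so that $[p_0-3\theta_0,p_0+\theta_0]\subset\Delta\cap[\varepsilon,1-\varepsilon]$. The arcs constructed below have complexity at most some $d$ that depends only on $R_1,R_2,R_3$. Take $\beta$ from Lemma 2 for these $d$ and $\varepsilon$. Fix $\delta\in[0,1/\beta)$ and put $\theta(n)=\theta_0n^{-\delta}$.

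Suppose that, for some $c\le\theta_0/2$ and infinitely many $n$, the inequalities (\ref{shift}) hold for all $k,p$ allowed in the theorem. We shall reach a contradiction if $c$ is small. The positive constants $c_i,C_i$ below do not depend on $c$.

First we pass from integer to real parameters. For $(t_1,t_2)\in(0,1)^2$ put
$$
\alpha=p_0-(1+t_1)\theta(n),\qquad p=p_0+t_2\theta(n),
$$
so that $\theta(n)\le p-\alpha\le n^{-\delta}$. By Chernoff's bound and Stirling's formula,
$$
\ln\PP\{X_{n,p}\le x\}=-nH(x/n,p)+O(\ln n),\qquad\varepsilon n\le x\le np.
$$
Since $\tau\le n\theta(n)/2$ and $\beta\delta<1$, it follows from (\ref{shift}) that
\begin{equation}
\Psi(n,n\alpha,p)>0,\qquad|\ln\Psi(n,n\alpha,p)+nH(\alpha,p)|\le C_1cn^{1-\beta\delta}\label{logs}
\end{equation}
for the large $n$ of our sequence, provided that $n\alpha$ is an integer.

For real $n$ let $S_n$ be the set of $(t_1,t_2)$ where (\ref{logs}) holds. These sets form a definable family with parameters $n$ and $c$. By Lemma 1 some square of side $c_1$ lies inside or outside $S_n$. The values of $t_1$ with integer $n\alpha$ have spacing $1/(n\theta(n))\to0$, so for the large $n$ of our sequence the square lies inside. Infinitely many of these squares contain a common square of side $c_1/2$. The set of real $n$ for which $S_n$ contains this common square is definable and unbounded. Hence it contains a half-line.

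Take a large $T$, write $\theta=\theta(T)$, and use the coordinates $(v,\alpha,p)$ with $n=Tv$, $k=Tv\alpha$. If $1\le v\le1+c_2$, then $\theta/\theta(Tv)\in[1,1+c_2]$. So for a small $c_2$ there is a cube of side $c_2\theta$ on which $1\le v\le2$, $p-\alpha\ge\theta/2$, $\Psi>0$ and
\begin{equation}
|\ln\Psi+TD|\le C_2cT^{1-\beta\delta}.\label{cube}
\end{equation}

Next we find an arc along which both table arguments are constant. By Lemma 1 we may pass to a cube of side $c_3\theta$ with the following properties. The map $(w_1,w_2)$ is $C^1$ and has constant rank $r\le2$. A fixed pair of functions $f_1,f_2$, consisting of $r$ of the $w_j$ and $2-r$ coordinates, has independent gradients. One fixed component of $\nabla f_1\times\nabla f_2$ is largest in absolute value.

Let $\gamma$ be the connected component, through the centre of the cube, of the level set of $(f_1,f_2)$. It is a $C^1$ curve, closed in the cube, and is the graph of 1-Lipschitz functions of one coordinate $t$. So it contains a $(c_3\theta/2)$-arc. By the constancy of the rank, $dw_1=dw_2=0$ along $\gamma$. Therefore $w_1,w_2$ and the table values $y_1,y_2$ are constant on $\gamma$, also in the case of a double-entry table.

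It follows that $\gamma$ is a component of the subset of the cube given by the equations $R_1(x)=w_1$, $R_2(x,y_1)=w_2$, with constant $w_1,w_2,y_1$, and by fixing the $2-r$ chosen coordinates. The restriction $\psi(t)$ of $\Psi$ to $\gamma$ is $R_3(x,y_1,y_2)$, with constant $y_1,y_2$. The number $T$ and the table values enter only as coefficients. So $\psi$ and all subarcs of $\gamma$ are semialgebraic, with complexity at most some $d$ depending only on $R_1,R_2,R_3$.

Finally we show that $\psi$ cannot vary exponentially. It satisfies a nonzero equation $\sum_jQ_j(t)\psi(t)^j=0$ of bounded degree. The nonzero polynomials $Q_j$ have boundedly many complex roots. So there is a parameter segment of length $\ell=c_4\theta\le\min(\ell_0,\theta/2)$ at distance at least $\ell$ from all these roots. On it each $|Q_j|$ varies by at most a bounded factor. At every $t$ the largest term of the equation is comparable with another one, that is,
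$$
\ln\psi(t)=\frac{\ln|Q_i(t)/Q_j(t)|}{j-i}+O(1)\quad\text{for some }i\ne j.
$$
Thus on this segment $\ln\psi$ stays within $C_3$ of a set of at most $C_3$ numbers. As $D$ is continuous, (\ref{cube}) shows that its oscillation on the corresponding $\ell$-arc is at most $C_4(cT^{-\beta\delta}+T^{-1})$. By Lemma 2 this oscillation is at least $(c_4\theta_0)^\beta T^{-\beta\delta}$. For small $c$ and large $T$ these estimates are incompatible. The theorem is proved.

\medskip

From now on $a=k+1$, $b=n-k$, $\nu=a+b$. We extend $\PP\{X_{n,p}\le k\}$ and $\PP\{X_{n,p}=k\}$ to real parameters by
$$
F=\frac1{B(a,b)}\int_p^1x^{a-1}(1-x)^{b-1}dx,\qquad h=\frac{\Gamma(a+b)}{\Gamma(a)\Gamma(b+1)}\,p^{a-1}q^b.
$$

\textsl{Proof of Theorem 2.} The proof applies to real $n$ and $k$, and all estimates are uniform in the stated range. Put $\alpha=a/\nu$. As in \cite{AD,T,ZS}, substitute $\zeta={\rm sgn}(x-\alpha)\sqrt{2H(\alpha,x)}$. Let $\eta$ be the value of $\zeta$ at $x=p$, and let $z=-\eta\sqrt\nu$. Two logarithms give $\eta$ and $z$. By Stirling's formula $h\asymp\varphi(z)/\sqrt\nu$. Since $dx/d\zeta=\zeta x(1-x)/(x-\alpha)$,
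$$
F=\int_\eta^\infty e^{-\nu\zeta^2/2}f_0(\zeta)\,d\zeta\Big/\int_{-\infty}^\infty e^{-\nu\zeta^2/2}f_0(\zeta)\,d\zeta,\qquad f_0=\frac\zeta{x-\alpha}.
$$
Define $e_j(\zeta)=(f_j(\zeta)-f_j(0))/\zeta$ and $f_{j+1}=e_j'$. These functions are analytic on $\R$, and their Taylor coefficients at 0 are algebraic in $\alpha$. For $\zeta\ne0$ they are polynomials in $\zeta^{\pm1}$, $x$, $(x-\alpha)^{-1}$ with coefficients algebraic in $\alpha$. In particular they grow at most polynomially. Integration by parts gives
$$
\int_\eta^\infty e^{-\nu\zeta^2/2}f_j\,d\zeta=f_j(0)\int_\eta^\infty e^{-\nu\zeta^2/2}d\zeta+\frac{e_j(\eta)}\nu\,e^{-\nu\eta^2/2}+\frac1\nu\int_\eta^\infty e^{-\nu\zeta^2/2}f_{j+1}\,d\zeta.
$$
Apply this identity $J=m+2$ times to both integrals in $F$ if $\eta\ge0$, and argue in the same way with $1-F$ if $\eta<0$. We obtain
$$
F=\Phi(z)+\varphi(z)\bigl(w+O(\nu^{-J})\bigr),\qquad w=\frac1{\sqrt\nu}\cdot\frac{\sum_{j<J}e_j(\eta)\nu^{-j}}{\sum_{j<J}f_j(0)\nu^{-j}}\,.
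$$
The quantities $w_\pm=w\pm\nu^{1-J}$ are semialgebraic in $\nu,\alpha,p,\eta$ and are $O(\nu^{-1/2})$. It remains to evaluate $\Phi(z)+\varphi(z)w_\pm$ with one look-up.

If $|z|\ge\nu^{1/4}$, look up $\Phi(z)$, which also gives $\Phi(-|z|)$. Let $\mu(x)$ be the sum of the first $2J$ terms of the asymptotic series $x^{-1}-x^{-3}+3x^{-5}-\ldots$ for $\Phi(-x)/\varphi(x)$. Put $\Psi^\pm=\Phi(z)+w_\pm\Phi(-|z|)/\mu(|z|)$.

If $|z|<\nu^{1/4}$, put $\Psi^\pm=\Phi(z+s)$, where $s$ is the root of the polynomial equation
$$
\int_0^s\sum_{i<4J}\frac{(-zt-t^2/2)^i}{i!}\,dt=w_\pm,\qquad|s|\le2|w_\pm|.
$$
The integrand is $1+O(\nu^{-1/4})$, so for large $\nu$ this root exists and is unique. Note that $\Phi(z+s)-\Phi(z)=\varphi(z)\int_0^se^{-zt-t^2/2}dt$.

In both cases $\Psi^\pm=F+\varphi(z)(\pm\nu^{1-J}+O(\nu^{-J}))$. So for large $n$ we have $\Psi^-\le F\le\Psi^+$ and $\Psi^+-\Psi^-=O(n^{-m-1/2}h)$. The theorem is proved.

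\medskip

For Theorem 3 we count derivatives, following Ostrowski \cite{O}. Denote by $j^Nf(x)$ the vector of Taylor coefficients of $f$ at $x\in\R^2$ up to order $N$. It has $(N+1)(N+2)/2$ components. Call a tame function $f$ of two variables \emph{thin} if there is $C$ with the following property. For every $N$, outside a definable set with empty interior, $f$ is $C^N$ and the points $(x,j^Nf(x))$ lie in a semialgebraic set of dimension at most $C(N+1)$.

\medskip

\textbf{Lemma 3.} \textit{Every formula in two variables is thin.}

\medskip

\textsl{Proof.} Treating the columns separately, we may assume that the $r$ tables in (\ref{scheme}) are scalar. Split the domain of each $R_j$ into semialgebraic $C^N$ cells on which it is $C^N$. A cell projects diffeomorphically onto an open set in a coordinate subspace. So on each cell $R_j$ agrees with a semialgebraic $C^N$ function defined on an open neighbourhood of the cell. Split the domain of each $g_j$ into finitely many points and open intervals on which it is $C^N$.

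Outside a definable set with empty interior, the pieces containing the arguments of all $R_j$ and $g_j$ are locally constant. If the piece for $g_j$ is a point, replace $g_j$ by a constant. Locally $\Psi$ is then a composition of $C^N$ functions. By the chain rule, $j^N\Psi(x)$ is the value of one of finitely many semialgebraic maps at the point of $\R^{2+r(N+1)}$ formed by $x$ and the numbers $g_j^{(i)}(w_j)$, $0\le i\le N$. The lemma is proved.

\medskip

Fix $p$, and put $\lambda=q/p$, $\rho=\rho(a,b)=\lambda a/b$. We have $F(a+1,b-1)=F(a,b)+h(a+1,b-1)$ and $h(a,b)=\rho\,h(a+1,b-1)$. So both functions $Y=(F-\chi)/h$, $\chi\in\{0,1\}$, satisfy
\begin{equation}
Y(a+1,b-1)=1+\rho(a,b)Y(a,b).\label{rec}
\end{equation}
Let $\mathbb K=\R(a,b)$ and let $y(s,t)=\sum_{i+j\le N}y_{ij}s^it^j$ have indeterminate coefficients. Terms of degree greater than $N$ in $s,t$ are always discarded. Define an endomorphism $\sigma$ of the ring $\mathbb K[y]=\mathbb K[y_{ij}]$ by
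$$
\sigma a=a+1,\qquad\sigma b=b-1,\qquad\sigma y(s,t)=1+\rho(a+s,b+t)\,y(s,t).
$$
The next lemma is a statement of H\"older's type with two derivations; for one derivation compare \cite[Proposition 3.8]{HS}. We need it in the form of an identity, because an identity can be applied to approximate relations.

\medskip

\textbf{Lemma 4.} \textit{For every nonzero $P\in\mathbb K[y]$ the ideal generated by $P,\sigma P,\sigma^2P,\ldots$ contains $1$.}

\medskip

\textsl{Proof.} Use a graded monomial order in which variables with larger $i+j$ are larger. Then $\sigma$ sends a monomial of degree $d$ to $\rho^d$ times itself plus smaller terms. Let $R$ be a monic element of the ideal with the least leading monomial, and let $d=\deg R$. By minimality $\sigma R=\rho^dR$. We must show that $d=0$, so suppose that $d\ge1$.

First we reduce the degree to 1. Adjoin indeterminates $u_1,v_1,\ldots,u_N,v_N$ with
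$$
\sigma u_j=u_j+\frac{(-1)^{j-1}}{ja^j},\qquad\sigma v_j=v_j-\frac{(-1)^{j-1}}{jb^j}.
$$
The series $E=\exp\sum_j(u_js^j+v_jt^j)$ satisfies $\rho\,\sigma E=\rho(a+s,b+t)E$. For $w=s^it^jE$ let $\partial_w$ be the derivation over $\mathbb K[u,v]$ with $\partial_wy(s,t)=w$. A check on the generators gives $\partial_w\sigma=\rho\,\sigma\partial_w$. Hence $\sigma(\partial_wR)=\rho^{d-1}\partial_wR$.

As $E$ is invertible, the $\partial_w$ span all the derivations $\partial/\partial y_{ij}$ over $\mathbb K[u,v]$. So some $\partial_wR$ has degree exactly $d-1$ in $y$. After $d-1$ such steps we have $R_1$ of degree 1 in $y$ with $\sigma R_1=\rho R_1$. The coefficient in $R_1$ of a monomial of top degree in $u,v$ is a nonzero element
$$
\Lambda=c+\sum c_{ij}y_{ij}\in\mathbb K[y]\quad\text{with}\quad\sigma\Lambda=\rho\Lambda.
$$

We show that no such $\Lambda$ exists. Regard the elements of $\mathbb K$ as rational functions of $a$ over the algebraic closure of $\R(\nu)$, with $b=\nu-a$. Then $\sigma$ is the shift $a\mapsto a+1$. The zero $a=0$ and the pole $a=\nu$ of $\rho$ lie in different classes modulo $\mathbb Z$.

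If all $c_{ij}$ vanish, then $\sigma c/c=\rho$. This is impossible, since the orders of $\sigma c/c$ at the integers sum to 0.

Otherwise let $r$ be the largest $i+j$ with $c_{ij}\ne0$. For $i+j=r$ we get $\sigma c_{ij}=c_{ij}$, so these coefficients do not depend on $a$. If $r\ge1$, then for $i+j=r-1$ we get
$$
c_{ij}-\sigma c_{ij}=\frac{c_{i+1,j}}a-\frac{c_{i,j+1}}{\nu-a}\,.
$$
The residues of the left side sum to 0 over each class modulo $\mathbb Z$. Hence $c_{i+1,j}=c_{i,j+1}=0$, contrary to the choice of $r$.

If $r=0$, then $g=-c/c_{00}$ is a rational solution of
$$
(\nu-a)\bigl(g(a+1)-1\bigr)=\lambda a\,g(a).
$$
If $g$ had a pole, the first pole in its class would have to be $\nu+1$ and the last would have to be 0. These lie in different classes, so $g$ is a polynomial. If $\deg g\ge1$, the leading coefficients give $\lambda=-1$. If $g$ is constant, then $a=0$ gives $g=1$, whence $\lambda=0$. Both are false. The lemma is proved.

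\medskip

\textsl{Proof of Theorem 3.} We prove the theorem for every thin function $\Psi$, working in the coordinates $(a,b)$. Decreasing $\varepsilon$, we may assume that $p\in[\varepsilon,1-\varepsilon]$.

The vector $j^Nh$ is a polynomial function of $h$ and of the first $N$ derivatives of $\ln\Gamma$ at $a$, $b+1$, $a+b$. Put $\widetilde Y=(\Psi-\chi)/h$. Outside a definable set $Z$ with empty interior, the vectors $j^N\widetilde Y$, for both values of $\chi$, lie in a semialgebraic set of dimension $O(N)$. Fix $N$ so large that this is less than $(N+1)(N+2)/2$. Then there is a nonzero real polynomial $P$ with $P(j^N\widetilde Y)=0$ outside $Z$.

Apply Lemma 4 to $P$, clear the denominators and use (\ref{rec}). We obtain a number $r$ and real polynomials $Q\ne0$, $Q_0,\ldots,Q_r$ such that for both values of $\chi$ and $a>0$, $b>r$
\begin{equation}
Q(a,b)=\sum_{i=0}^rQ_i\bigl(a,b,j^NY(a,b)\bigr)\,P\bigl(j^NY(a+i,b-i)\bigr).\label{bez}
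\end{equation}
Put $e=\deg P+\max_i\deg Q_i$ and $m=e(N+1)+1$.

The main step is to find $L$ such that the inequality
\begin{equation}
|\Psi-F|\le n^{-m}h\label{close}
\end{equation}
cannot hold throughout a square of side $L$ in the cone $\varepsilon n\le k\le(1-\varepsilon)n$, when $n$ is large. Suppose that it holds on such a square. Take $\chi=0$ if $k\le np$ at the centre, and $\chi=1$ otherwise. The constants in $O(\cdot)$ may depend on $L$. For $\chi=0$
$$
Y=\frac bq\int_p^1\Bigl(\frac xp\Bigr)^{a-1}\Bigl(\frac{1-x}q\Bigr)^{b-1}dx.
$$
The logarithm of the integrand is concave in $x$ and vanishes at $x=p$, where its slope is $(k-np+p)/(pq)$. This slope is bounded above, so the integrand is bounded. The bound persists for complex $a,b$ within distance 1 of the square. By Cauchy's estimates $Y$ and its derivatives up to order $N+1$ are $O(n)$ on the square. For $\chi=1$ the same follows from the integral over $(0,p)$.

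In the cone the derivatives of $\ln h$ of orders $1,\ldots,N+1$ are bounded. Let $h_0$ be the value of $h$ at the centre. Then on the square $h\asymp h_0$, and the derivatives of $1/h$ are $O(1/h_0)$. By (\ref{close}) we have $|\Psi-\chi|\le B$ there, with some $B=O(nh_0)$.

Lemma 1 gives a subsquare of side $cL$ which misses $Z$, on which $\Psi$ is $C^{N+1}$, and which lies inside or outside each of the sets
$$
\{\partial^\gamma\Psi>B\},\qquad\{\partial^\gamma\Psi<-B\},\qquad1\le|\gamma|\le N+1.
$$
Here $c$ does not depend on $B$ or $L$. Fix $L$ with $cL>r+2$. By induction on $|\gamma|$ and the mean value theorem, the subsquare lies outside all these sets. Hence the derivatives of $\widetilde Y$ up to order $N+1$ are $O(n)$ on it.

The difference $W=\widetilde Y-Y$ is $O(n^{-m})$ by (\ref{close}). The Landau--Kolmogorov inequality on the subsquare gives
$$
\|W\|_{C^N}\le C\,\|W\|_{C^0}^{1/(N+1)}\,\|W\|_{C^{N+1}}^{N/(N+1)}=O\bigl(n^{1-m/(N+1)}\bigr).
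$$
Since $P(j^N\widetilde Y)=0$, it follows that $P(j^NY)=O(n^{\deg P-m/(N+1)})$ on the subsquare. Now (\ref{bez}) shows that $Q=O(n^{-1/(N+1)})$ on some unit square. But the coefficients of top degree of $Q$ are invariant under translation, so the supremum of $|Q|$ over any unit square is bounded below by a positive constant. For large $n$ this is a contradiction, and the main step is complete.

It remains to count integer points. Take $\Psi^-$ from Theorem 2 with exponent $m+1$. Let $S$ be the set of real points of the cone where
$$
|\Psi-\Psi^-|\le n^{-m-1/2}\varphi(z)/\sqrt\nu.
$$
This set is definable. Recall that $h\asymp\varphi(z)/\sqrt\nu$. So for large $n$ the inequality (\ref{close}) holds on $S$, and $S$ contains every point of the cone with $|\Psi-F|<n^{-m-1}h$.

For large $n$ the set $S$ is a finite union of graphs of functions of $n$ and of bands $\phi_1(n)<k<\phi_2(n)$. The derivatives $\phi_i'$ are eventually monotone and $0\le\phi_i\le n$, so these derivatives are bounded. The width $\phi_2-\phi_1$ is eventually monotone too. If it were unbounded, the band would contain squares of side $L$ arbitrarily far out, which we have excluded. So all widths are bounded, and for each large $n$ the set $S$ contains boundedly many integers $k$. Increasing this bound covers the remaining $n$. The theorem is proved, with exponent $m+1$.

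\medskip

\textsl{Proof of the Corollary.} The function $M(n,\cdot)$ is continuous, and strictly monotone or constant, between boundedly many break points. These depend definably on $n$ and so have limits as $n\to\infty$. Hence there is a segment $[u_1,u_2]\subset\Delta$ on which $M(n,\cdot)$ is continuous and is either nonincreasing for all large $n$ or strictly increasing for all large $n$. In the first case $\lceil M\rceil$ agrees with the quantile within at most one of its steps. The steps have length $O(n^{-1/2})$, and the claim follows.

In the second case let $\Psi(n,k)$ be the root $u\in[u_1,u_2]$ of $M(n,u)=k$. Put $\Psi=u_1$ or $\Psi=u_2$ if $k$ is below or above the range of $M(n,\cdot)$, and $\Psi=0$ for small $n$. This function is thin. Indeed, where the root exists, the map $(n,k)\mapsto(n,\Psi)$ is injective, so the preimage of the exceptional set of $M$ in Lemma 3 has empty interior. Off this preimage, at the points where $\Psi$ is $C^N$, we have $M_u\Psi_k=1$, and $(n,k,j^N\Psi)$ is a rational function of $(n,u,j^NM)$. At the remaining points, apart from a set with empty interior, $\Psi$ is locally constant.

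The number of integers $k$ with $F$ in the middle third of $[u_1,u_2]$ is of order $\sqrt n$, and for them $h\asymp n^{-1/2}$. By the proof of Theorem 3, one of them satisfies $|\Psi-F|>n^{-m}$, with $m$ independent of $n$. For $u\in(u_1,u_2)$ we have $\lceil M\rceil\le k$ if and only if $u\le\Psi$, while the quantile is at most $k$ if and only if $u\le F$. So they differ for all $u$ strictly between $\Psi$ and $F$. The corollary is proved.

\medskip

\textsl{Remark.} Tameness cannot be replaced by smoothness. The number $2(n^2+k)+p$ determines $n,k,p$ for integers $0\le k\le n$ and $p\in(0,1)$. So one look-up in a suitable $C^\infty$ table gives $\PP\{X_{n,p}\le k\}$ exactly.

The exceptional values of $k$ in Theorem 3 cannot be removed either. For $p=\frac12$ and bounded $|k-n/2|$, symmetry expresses the distribution function as $\frac12$ plus a combination of boundedly many binomial probabilities. This is a formula with tables of $\Gamma$ and $\exp$.

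We have not computed the constants $\beta,c,m,K$, which depend on the formula. The scheme (\ref{scheme}) has fixed length and does not include integrals or suprema of transcendental expressions depending on several parameters. So the theorems make no claim about refinements that use these operations, such as those in the closing remark of \cite{ZS}.

\end{document}
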